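# Polynomial-Time Minimax Subsampling for Contaminated Sparse Regression with a Known Design Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $s$-sparse regression in $p$ dimensions when an $\varepsilon$ fraction of $n$ independent rows, covariates included, comes from an arbitrary law, and only $m$ responses may be read. The clean design is sub-Gaussian and well conditioned, and its law is known or can be sampled. The noise has finite variance and a centered Huber score. We give a polynomial-time rule that selects rows from their covariates alone. For $\varepsilon$ below a constant, $m\gtrsim(s+\log np)\log p$ and $n=\tilde\Omega(s^2)$, the Huber–Lasso on these rows has error of order
$$\sqrt{s\log p/m}+\varepsilon+\tilde O\big((\varepsilon^2s^2/n)^{1/4}\big).$$
For Gaussian data with $p\ge s^2$ and $n$ polynomial in $p$, no sequential selection rule improves the first two terms, and the third matches a low-degree lower bound up to logarithms. For a fit that sees only a uniform subsample, that lower bound holds with $m$ in place of $n$. Thus the quadratic sample cost of efficient robustness can be paid entirely in unlabeled rows. For anti-concentrated designs, the same number of responses gives error proportional to the noise level at every fixed $\varepsilon<1/2$, given a polynomially larger pool.

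## 1 Introduction

Under Huber's contamination model, the minimax error of sparse Gaussian regression from $m$ rows is of order $\sqrt{s\log(ep/s)/m}+\varepsilon$ (Gao, 2020). Known polynomial-time estimators fall short of this in two ways. They need about $s^2$ rows, and unless both design and noise are Gaussian, they lose a factor that diverges as $\varepsilon\to0$.

Mittal and Chauhan (2024) propose to reach the minimax rate by fitting the Huber–Lasso to an adaptively drawn subsample. They also ask for a lower bound that separates adaptive from uniform subsampling. Their contamination bound fails for an arbitrary contaminating law. If the outliers sit at $(x,y)=(Te_1,cT)$ and one is drawn, the first fitted coefficient tends to $c$ as $T\to\infty$. Moreover, their inverse-probability weights cancel the adaptive sampling in expectation.

We show that their target rate is attainable with different sampling probabilities. Weights that depend only on the covariates leave the regression function unchanged, so we may discard a *constant fraction* of the clean rows. Standard outlier filters discard about an $\varepsilon$ fraction and leave outliers at distance $\sqrt{\log(1/\varepsilon)}$ in place. We instead subtract the weighted moments of a reference sample from those of the pool. This isolates the weighted moments of the outliers, however many clean rows have been discarded. An exponential tilt then reduces the outliers' total leverage to that of a comparable number of clean rows.

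**Related work.**

*Robust sparse regression.* Balakrishnan et al. (2017) and Liu et al. (2020) give efficient estimators from $\tilde O(s^2)$ labeled rows. Brennan and Bresler (2020) derive this quadratic barrier from a variant of the planted clique conjecture. Error $O(\varepsilon)$ in polynomial time is due to Diakonikolas et al. (2023, 2024), for standard Gaussian design and Gaussian noise. Their sparse estimator uses $\tilde O(s^2/\varepsilon^2)$ responses.

*Covariate filtering.* Pensia, Jog and Loh (2025) filter the covariates and then run Huber regression. Liu and Novikov (2024) develop this for sparse problems. Both allow a stronger adversary, need less knowledge of the design than our main theorem, and use all responses. For sub-Gaussian design with known covariance, the former obtain error $\varepsilon\sqrt{\log(1/\varepsilon)}$. Adil et al. (2026) study the price of an unknown covariance.

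*Unlabeled data.* The idea of cleaning a pool and then sampling labels from it comes from the halfspace learner of Awasthi, Balcan and Long (2017). Shen and Zhang (2021) use it for sparse halfspaces, with near-linear label cost and quadratic unlabeled cost. Diakonikolas, Kong and Stewart (2019) use unlabeled rows to handle unknown covariance in dense regression. Our weights have the exponential form used in entropy balancing (Hainmueller, 2012). The new step is the one-sided comparison with a reference sample in Lemma 4.2.

*Response contamination.* When the covariates are clean, $O(s\log p)$ rows already suffice below a constant corruption level (Karmalkar and Price, 2019). See Diakonikolas et al. (2026) for optimal rates in such a model.

**Contributions.**

1. With a known design law and small $\varepsilon$, we obtain error $O(\varepsilon)$ in polynomial time from $O((s+\log np)\log p/\varepsilon^2)$ responses and $\tilde O(s^2/\varepsilon^2)$ pool rows (Theorem 4.4). To our knowledge, the $O(\varepsilon)$ bound for non-Gaussian design or noise is new even when $m=n$.
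2. For anti-concentrated designs, near-linearly many responses handle every fixed $\varepsilon<1/2$, given a larger polynomial pool (Theorem 4.7).
3. With no knowledge of the design law, they give error $\sqrt{s\log p/m}+\sqrt\varepsilon$ for small $\varepsilon$ (Theorem 4.8).
4. For Gaussian data we prove a minimax lower bound for sequential selection, and low-degree lower bounds on the pool size (Theorems 4.6 and 4.9). The latter concern polynomial tests. For general efficient algorithms they are evidence of hardness, not a proof.

## 2 Problem Statement

The pool $(x_i,y_i)_{i\le n}$ is i.i.d. from $(1-\varepsilon)P+\varepsilon Q$, where $Q$ is arbitrary and $0<\varepsilon<1/2$. Under $P$,
$$y=x^\top\theta^\star+\xi,\qquad x\in\mathbb R^p,\qquad\|\theta^\star\|_0\le s,\qquad p\ge2.$$
A procedure sees all covariates and reads $m\le n$ responses. It knows $s$ and $\varepsilon$. An upper bound on $\varepsilon$ suffices, since part of $P$ can be moved into $Q$. Except in Section 4.5, it also has reference covariates $x'_1,\dots,x'_n$. These can be simulated when the design law is known, as in the usual benchmark $N(0,I_p)$.

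Let $G$ and $O$ be the unobserved sets of clean and contaminated indices. For a function $f$ of $x$, put
$$\mu_Gf=\frac1n\sum_{i\in G}f(x_i),\quad \mu_Of=\frac1n\sum_{i\in O}f(x_i),\quad\mu=\mu_G+\mu_O,\quad\nu f=\frac1n\sum_if(x'_i),$$
and let $Pf$ be its clean expectation. Define
$$\mathcal V=\{v:\|v\|_2\le1,\ \|v\|_1\le4\sqrt s\},$$
and write $z=v^\top x$ when $v$ is clear. The Huber loss $\rho_\tau$ has $\rho_\tau(0)=0$ and derivative $\psi_\tau(u)=\max(-\tau,\min(u,\tau))$.

## 3 Proposed Algorithm

Fix a nonnegative polynomial $\Gamma(u)=\sum_j\Gamma_ju^j$ of degree $k\ge2$. The main theorem uses $\Gamma(u)=u^2$. Let $\Phi(x)$ list the monomials of degree at most $k$, and put $S_A(x)=\langle A,\Phi(x)\rangle$.

Let $\chi$ be the indicator of the box $\|x\|_\infty\le L$, where $L=C\sqrt{\log np}$ for a large constant $C$. Set
$$R=(4\sqrt s)^k\Big(1+\sum_j|\Gamma_j|\Big),\qquad U=RL^k,\qquad w_B(x)=\chi(x)\,e^{-\max(S_B(x),0)}.$$
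Let $\mathcal A$ be the set of $A$ with $\|A\|_1\le R$ such that $S_A\ge0$ at every pool and reference point in the box. On the box, $|S_A|\le U$. For each $v\in\mathcal V$, the function $\Gamma(v^\top x)$ equals $S_A$ for some $A\in\mathcal A$.

**Algorithm 1: Reference-Tilted Subsampling**

*Input:* pool covariates, reference covariates, $m$, $\Gamma$, and numbers $a\ge0$, $b>0$, $\lambda>0$.

1. Set $B\leftarrow0$ and $\eta\leftarrow b/U^2$.
2. Find $A\in\mathcal A$ maximizing $(\mu-a\nu)[w_BS_A]$.
3. If the maximum exceeds $b$, set $B\leftarrow B+\eta A$ and return to line 2.
4. Set $w=w_B$. Draw $I_1,\dots,I_m$ independently, with probabilities proportional to $w(x_i)$, and read their responses.
5. Return
$$\hat\theta\in\arg\min_\theta\ \frac{\mu w}{m}\sum_{j=1}^m\rho_\tau(y_{I_j}-x_{I_j}^\top\theta)+\tau\lambda\|\theta\|_1 .$$

Line 2 is a linear program of size polynomial in $n$ and $p^k$, and Lemma 4.2 bounds the number of rounds. Line 5 is an ordinary Huber–Lasso, without inverse-probability weights. The method saves responses, but it does process every covariate row.

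## 4 Theoretical Analysis

### 4.1 Assumptions

**Assumption 1 (Design).** For some $K\ge1$, $\kappa>0$ and every unit $v$, we have $Pe^{z^2/K^2}\le2$ and $Pz^2\ge\kappa$.

**Assumption 2 (Noise).** $\mathbb E[\psi_\tau(\xi)\mid x]=0$ and $\mathbb E[\xi^2\mid x]\le\tau^2/16$.

**Assumption 3 (Reference).** The $x'_i$ are i.i.d. from a law $P'$ and independent of the pool. The law $P'$ obeys the same sub-Gaussian bound, and $\|\sqrt{dP'}-\sqrt{dP_x}\|_2\le\delta$, where $P_x$ is the clean design law. A known design law corresponds to $\delta=0$.

The numbers $K,\kappa,\tau,\delta$ are known. Constants $c,C$ depend only on $K$ and $\kappa$ unless stated otherwise.

Assumption 2 allows conditionally symmetric heteroscedastic noise. After a constant covariate is appended, it also covers all independent noise with mean zero and variance $\sigma^2$. Indeed, for $\tau=8\sigma$ the function $u\mapsto\mathbb E\psi_\tau(\xi-u)$ changes sign on $[-\sigma,\sigma]$, and its root can be absorbed into the intercept. For a centered design, the extra covariate only changes the constants in Assumption 1.

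In the upper-bound proofs we rescale so that $\tau=1$. Put $g_x(u)=\mathbb E[\rho_1(\xi-u)-\rho_1(\xi)\mid x]$. This function is convex, with $g_x(0)=g_x'(0)=0$. For $|u|\le1/2$, Chebyshev's inequality gives $g_x''(u)=\mathbb P(|\xi-u|<1\mid x)\ge3/4$ almost everywhere. Also $|u|-1/2\le\rho_1(u)\le|u|$. Hence
$$g_x(rz)\ge\tfrac38r^2\min(z^2,1)\quad(0\le r\le\tfrac12),\qquad g_x(u)\ge|u|-1.\tag{1}$$

### 4.2 Key Lemmas

We use the symmetrization and contraction inequalities (Ledoux and Talagrand, 1991). Let $\mathfrak R(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}|n^{-1}\sum_i\sigma_if(x_i)|$, with independent random signs $\sigma_i$. The expected uniform deviation of empirical means over $\mathcal F$ is at most $2\mathfrak R(\mathcal F)$. Composing with 1-Lipschitz maps that vanish at zero, which may depend on $i$, at most doubles $\mathfrak R$.

**Lemma 4.1 (Uniform weighted moments).** *Suppose Assumptions 1 and 3 hold. Fix $\Gamma$ and $t\ge1$, and let*
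$$\zeta=C_{\Gamma,t}\big(s^{k/2}\log^{k+1/2}(np)/\sqrt n+\delta\big).$$
*With probability at least $0.98$, all clean and reference covariates lie in the box, and*
$$|\mu_G[w_Bf]-(1-\varepsilon)P[w_Bf]|\le\zeta,\qquad|\nu[w_Bf]-P[w_Bf]|\le\zeta\tag{2}$$
*for all $\|B\|_1\le tR$, all $v\in\mathcal V$ and all $f\in\{1,|z|,\Gamma(z)\}$.*

*Proof.* The claim about the box follows from a union bound. By Hölder's inequality and the maximal inequality for bounded sums, the class $\{\chi S_A:\|A\|_1\le R\}$ has Rademacher complexity at most
$$u_n=U\sqrt{2\log(2(p+1)^k)/n}.$$
Each $f$ in the statement equals $|S_A|$ for such an $A$. For $M\ge1$, contraction therefore bounds the complexities of
$$\{w_B\},\qquad\{\chi\min(f,M)\},\qquad\{\chi\,(f-M)_+\}$$
by $Ctu_n$. Apply the identity $4FF'=(F+F')^2-(F-F')^2$ to $F=w_B$ and $F'=\chi\min(f,M)/M$, which both take values in $[0,1]$. A second contraction bounds the complexity of $\{w_B\min(f,M)\}$ by $CMtu_n$.

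The remainder $w_B(f-M)_+$ lies between $0$ and $\chi\,(f-M)_+$. Now apply symmetrization and Markov's inequality to the i.i.d. pairs $(x_i,\mathbf 1_{i\in G})$. With probability $0.995$, the first deviation in (2) is uniformly at most
$$CMtu_n+\sup_fP(f-M)_+.\tag{3}$$
For $M=C_\Gamma\log^{k/2}(np)$, sub-Gaussian tails make the last term at most $1/n$.

The same argument compares $\nu$ with $P'$. Finally, Cauchy–Schwarz gives
$$|(P-P')[w_Bf]|\le\delta\big(\|f\|_{L^2(P)}+\|f\|_{L^2(P')}\big)\le C_\Gamma\delta.\qquad\square$$

**Lemma 4.2 (Domination of the outliers).** *Let $b,h\in(0,1]$, $a=1-\varepsilon+h$ and $t\ge1+2(\varepsilon+3\zeta)/b$. On the event of Lemma 4.1, the loop stops after at most $tU^2/b$ updates. Its output satisfies (2), and*
$$Pw\ge1-\frac{\varepsilon+3\zeta}{h},\qquad\mu_O[w\Gamma(z)]\le hP[w\Gamma(z)]+b+3\zeta\quad\text{for all }v\in\mathcal V.\tag{4}$$

*Proof.* Since $a\le2$, (2) gives
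$$\big|(\mu-a\nu)[w_Bf]-\big(\mu_O[w_Bf]-hP[w_Bf]\big)\big|\le3\zeta\tag{5}$$
whenever $\|B\|_1\le tR$. Consider the potential $F(B)=(\mu-a\nu)w_B$. The reference points lie in the box, so $F(0)\le1-a=\varepsilon-h$. By (5), $F(B)\ge-h-3\zeta$ for $\|B\|_1\le tR$.

Each iterate is a nonnegative combination of elements of $\mathcal A$. Hence $w_{B+\eta A}=w_Be^{-\eta S_A}$ at all sample points. Use $e^{-u}-1\le-u+u^2/2$ under $\mu$ and $e^{-u}-1\ge-u$ under $\nu$. Every update then satisfies
$$F(B+\eta A)-F(B)\le-\eta b+\eta^2U^2/2=-\eta b/2.\tag{6}$$

Suppose that $T=\lfloor t/\eta\rfloor$ updates occur. Then $\|B\|_1\le tR$, and $T\eta>t-1$ because $\eta\le1$. By (6),
$$F(B)<\varepsilon-h-(t-1)b/2\le-h-3\zeta,$$
a contradiction. So the loop stops earlier, at some $B$ with $\|B\|_1\le tR$.

At that point (5) gives $hPw\ge-F(B)-3\zeta\ge h-\varepsilon-3\zeta$. The stopping rule gives $(\mu-a\nu)[w\Gamma(z)]\le b$, and (5) turns this into the second bound in (4). $\square$

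Let $J(\Delta)$ be the objective of line 5 at $\theta^\star+\Delta$ minus its value at $\theta^\star$. It is convex and $J(0)=0$. Therefore
$$J(rv)>0\text{ for all }v\in\partial\mathcal V\quad\Longrightarrow\quad\|\hat\theta-\theta^\star\|_2\le r.\tag{7}$$

**Lemma 4.3 (Subsample loss).** *Suppose Assumption 2 holds and $\log(np)\log p\le m\le n$. Fix $r>0$ and $C_0\ge1$, and let $e_m=C\sqrt{C_0s\log p/m}$. Outside an event of probability $0.02$, the following holds. If $\mu w>0$ and $\max_j\mu[w(e_j^\top x)^2]\le C_0$, then for all $v\in\mathcal V$,*
$$J(rv)\ge\mu_G[w\,g_x(rz)]-r\mu_O[w|z|]-re_m+r\lambda\big(\|v\|_1-2\sqrt s\|v\|_2\big).\tag{8}$$

*Proof.* Write $w_i=w(x_i)$ and
$$\ell_i(v)=\rho_1\big(y_i-x_i^\top(\theta^\star+rv)\big)-\rho_1(y_i-x_i^\top\theta^\star).$$
This is an $r$-Lipschitz function of $x_i^\top v$ that vanishes at zero.

First condition on the pool and the reference. The loss part of $J(rv)$ has mean $n^{-1}\sum_iw_i\ell_i(v)$. By symmetrization, contraction and Bernstein's inequality, its expected uniform deviation over $\mathcal V$ is at most
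$$Cr\sqrt s\ \mathbb E\Big\|\frac{\mu w}m\sum_j\sigma_jx_{I_j}\Big\|_\infty\le Cr\sqrt s\Big(\sqrt{\frac{C_0\log p}m}+\frac{L\log p}m\Big).$$
The lower bound on $m$ absorbs the second term into the first.

Next condition only on $G$, the pool covariates and the reference. The weights are then fixed, and the clean responses are independent with their original conditional laws. So $n^{-1}\sum_{i\in G}w_i\ell_i(v)$ has mean $\mu_G[wg_x(rz)]$. Its expected uniform deviation is at most
$$Cr\sqrt s\ \mathbb E\Big\|\frac1n\sum_{i\in G}\sigma_iw_ix_i\Big\|_\infty\le Cr\sqrt{C_0s\log p/n}.$$

Apply Markov's inequality to both deviations. For $i\in O$, use $\ell_i(v)\ge-r|x_i^\top v|$. For the penalty, use $\|\theta^\star+\Delta\|_1-\|\theta^\star\|_1\ge\|\Delta\|_1-2\sqrt s\|\Delta\|_2$. $\square$

Every $v\in\partial\mathcal V$ has $\|v\|_1=4\sqrt s$ or $\|v\|_2=1$. The last term of (8) is at least $2r\lambda\sqrt s$ in the first case and at least $-2r\lambda\sqrt s$ in the second.

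### 4.3 Main Rate and Minimax Optimality

**Theorem 4.4 (Finite-sample rate).** *Suppose Assumptions 1–3 hold. Let $\zeta_n=s\log^{5/2}(np)/\sqrt n+\delta$. Assume that $\varepsilon+\zeta_n\le c$ and*
$$C(s+\log np)\log p\le m\le n.\tag{9}$$
*Take $\Gamma(u)=u^2$ and the tuning given in the proof. With probability at least $0.9$, Algorithm 1 runs in time polynomial in $n$ and $p$, and*
$$\|\hat\theta-\theta^\star\|_2\le C\tau\Big(\sqrt{\frac{s\log p}m}+\varepsilon+\sqrt{\varepsilon\zeta_n}\Big).$$
*In particular, the last term can be dropped if $\delta\le\varepsilon$ and $n\ge s^2\log^5(np)/\varepsilon^2$. No bound on $\|\theta^\star\|_2$ is needed.*

*Proof.* *Step 1 (Tuning).* For unit $v$, Assumption 1 gives $Pz^2\le K^2$. Hölder's inequality gives $P|z|\ge(Pz^2)^{3/2}/(Pz^4)^{1/2}\ge c_0$ for a constant $c_0>0$.

Let $\gamma_0=(c_0/2K)^2$, and take $\zeta$ from Lemma 4.1 with $t=3$, so that $\zeta=C\zeta_n$. Set
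$$b=\varepsilon+3\zeta,\qquad h=b/\gamma_0,\qquad a=1-\varepsilon+h.$$
For small $c$ we have $h\le1$. Lemma 4.2 then gives a polynomial number of rounds, and
$$Pw\ge1-\gamma_0,\qquad\mu_O[wz^2]\le Cb\quad(v\in\mathcal V).$$
By (2), $\mu_G[wz^2]\le K^2+1$. The coordinate vectors belong to $\mathcal V$, so Lemma 4.3 applies with a constant $C_0$.

*Step 2 (Outliers).* By Markov's inequality, $|O|\le100\varepsilon n$ with probability $0.99$. Cauchy–Schwarz then gives $\mu_O[w|z|]\le C\sqrt{\varepsilon b}$ on $\mathcal V$.

*Step 3 (Curvature).* Let $v\in\mathcal V$ be a unit vector. Then
$$P[w|z|]\ge c_0-\sqrt{P(1-w)\,Pz^2}\ge c_0/2,$$
so $\mu_G[w|z|]\ge c_0/4-\zeta\ge c_0/8$. Since $|z|\le\min(|z|,1)(1+|z|)$, Cauchy–Schwarz gives
$$\mu_G[w\min(z^2,1)]\ge\frac{(\mu_G[w|z|])^2}{\mu_G[w(1+|z|)^2]},$$
which is bounded below by a positive constant. By (1), $\mu_G[wg_x(rz)]\ge c_1r^2$ for $r\le1/2$.

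*Step 4 (Localization).* Choose $e=C(\sqrt{s\log p/m}+\sqrt{\varepsilon b})$ large enough to bound $e_m+\mu_O[w|z|]$ on $\mathcal V$. Set $\lambda=e/\sqrt s$ and $r=4e/c_1$. The hypotheses ensure $r\le1/2$.

If $\|v\|_1=4\sqrt s$, then (8) and $g_x\ge0$ give $J(rv)\ge-re+2re>0$. If $\|v\|_2=1$, then $J(rv)\ge c_1r^2-3re>0$. The result follows from (7). $\square$

**Remark 4.5 (Other designs).** Suppose that, under $P$ and $P'$, only the coordinates are sub-Gaussian and the unit linear forms have bounded fourth moments. The tail term in (3) is then at most $C/M$. With $M=u_n^{-1/2}$, the same proof gives Theorem 4.4 with $\zeta_n=\sqrt{u_n}+\delta$. So for $\delta\le\varepsilon$, the contamination error remains $O(\varepsilon)$ with a pool of $\tilde O(s^2/\varepsilon^4)$ rows.

For Gaussian design with unknown covariance, the reference can be produced from the pool. Diakonikolas et al. (2018) learn a Gaussian under additive contamination to total variation distance $O(\varepsilon)$. They use polynomially many samples, and time polynomial in $p$ and quasi-polynomial in $1/\varepsilon$. Total variation and Hellinger distance are comparable for nearby Gaussians. Running their estimator on half of a sufficiently large pool therefore gives Assumption 3 for the other half, with $\delta=O(\varepsilon)$.

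A selected subsample is not i.i.d., so the usual minimax bound does not apply to it directly.

**Theorem 4.6 (Minimax lower bound).** *Let $x\sim N(0,I_p)$ and $\xi\sim N(0,\sigma^2)$ be independent, and let $q=\lfloor p/s\rfloor$. Assume $n\ge3$, $q\ge C\log^2n$ and $3\log q\le m\le n$. Consider any procedure that sees all covariates and chooses $m$ responses sequentially. For some $\theta^\star$ and $Q$, with probability at least $1/2$,*
$$\|\hat\theta-\theta^\star\|_2\ge c\sigma\big(\sqrt{s\log q/m}+\varepsilon\big).$$

*Proof.* Take $\sigma=1$. It suffices to prove each term separately.

By Pinsker's inequality, the clean laws for $\theta^\star=0$ and $\theta^\star=2\varepsilon e_1$ are within total variation distance $\varepsilon$. They therefore have a common $\varepsilon$-contamination (Chen, Gao and Ren, 2018). This gives the second term.

For the first term, take $Q=P$ and form $s$ disjoint blocks of $q$ coordinates. In each block, give one uniformly chosen coordinate the value $\alpha$, where $\alpha^2=\log q/(16m)$. Decode each block by the largest entry of $\hat\theta$ in it. A wrongly decoded block contributes at least $\alpha^2/2$ to the squared error. By Markov's inequality, it is enough to show that each block is decoded correctly with probability at most $1/4$.

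Fix a block, reveal the coefficients of the others, and subtract their contribution. Let $N=\lceil5\log n\rceil$. Call the pool good if, for every set of $m$ rows, fewer than $N$ columns of the block have sum of squares above $4m$ on those rows. Since $\mathbb P(\chi_m^2>4m)\le e^{-0.8m}$, the pool fails to be good with probability at most $n^m(qe^{-0.8m})^N\le1/8$. Condition on a good pool.

Let $\mathbb P_j$ be the law of the transcript when column $j$ is active, and $\mathbb P_0$ its law when none is. We may assume that the queried rows are distinct. Let $E_j$ be the event that $j$ is decoded, or that the sum of squares of column $j$ over the queried rows exceeds $4m$. At most $N$ of the $E_j$ occur together.

Define $\tilde{\mathbb P}_j$ by switching the signal off from the query at which this sum first exceeds $4m$. Then $\tilde{\mathbb P}_j(E_j)=\mathbb P_j(E_j)$. The response means under $\tilde{\mathbb P}_j$ are predictable, and their squares sum to at most $4m\alpha^2$. Hence $\mathbb E_0(d\tilde{\mathbb P}_j/d\mathbb P_0)^2\le e^{4m\alpha^2}=q^{1/4}$. By Cauchy–Schwarz,
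$$\frac1q\sum_j\mathbb P_j(E_j)\le q^{1/8}\Big(\frac1q\sum_j\mathbb P_0(E_j)\Big)^{1/2}\le q^{1/8}\sqrt{N/q}\le\frac18.\qquad\square$$

This matches the rate that Gao's estimator attains on a uniform subsample. In this model, adaptive selection therefore cannot improve the order of the minimax error. Section 4.6 locates its advantage in computation.

### 4.4 Contamination up to One Half

**Theorem 4.7.** *Fix $\varepsilon<1/2$ and let $\gamma=1/2-\varepsilon$. Suppose Assumptions 1–3 hold, and $P(|z|\le u)\le Ku$ for all unit $v$ and all $u>0$. There are $k,C,c$, depending only on $\gamma$ and $K$, with the following property. If (9) holds, $\delta\le c$ and $n\ge Cs^k\log^{2k+1}(np)$, then with probability at least $0.9$, a suitably tuned Algorithm 1 runs in polynomial time and*
$$\|\hat\theta-\theta^\star\|_2\le80K\tau/\gamma^3.$$

*Proof.* Set $b=\gamma^3/(40K)$.

*Step 1 (A polynomial majorant).* Let $k$ be large and even, and let $T=4K\sqrt k$. Jackson's theorem gives a polynomial $\Gamma^0$ of degree at most $k$ that is within $CT/k\le T$ of $|u|$ on $[-T,T]$. It is bounded by $2T$ there. By the extremal property of Chebyshev polynomials, $|\Gamma^0(u)|\le2T(2u/T)^k$ outside this interval. Put
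$$\Gamma(u)=\Gamma^0(u)+CT/k+3T(2u/T)^k.$$
Checking the two regions separately gives
$$0\le\Gamma(u)-|u|\le2CT/k+5T(2u/T)^k\qquad(u\in\mathbb R).$$
For $v\in\mathcal V$ we have $Pz^k\le2(K\sqrt k)^k$. Thus $P[\Gamma(z)-|z|]\le2CT/k+10T2^{-k}\le b$ for large $k$.

*Step 2 (The clean rows outweigh the outliers).* Take $h=1/2$, $a=1-\varepsilon+h$ and $t=1+2/b$. The hypotheses ensure $\zeta\le b/8$, so Lemma 4.2 applies. It gives $Pw\ge2\gamma-6\zeta\ge\gamma$ and
$$\mu_O[w|z|]\le\mu_O[w\Gamma(z)]\le\tfrac12P[w|z|]+\tfrac32b+3\zeta.$$
Together with (2), this yields
$$\mu_G[w|z|]-\mu_O[w|z|]\ge\gamma P[w|z|]-2b\qquad(v\in\mathcal V).$$
For unit $v$, anti-concentration gives $P[w|z|]\ge u(\gamma-Ku)$ for every $u>0$. Taking $u=\gamma/(2K)$, we obtain $\gamma P[w|z|]\ge10b$.

*Step 3 (Localization).* Since $u^2\le C_\Gamma(1+\Gamma(u))$, the bounds (2) and (4) give the moment condition of Lemma 4.3. By (9), $e_m\le b$.

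Set $\lambda=2b/\sqrt s$ and $r=2/b$, and use $g_x(u)\ge|u|-1$ in (8). If $\|v\|_1=4\sqrt s$, then $J(rv)\ge r(-3b+4b)-1>0$. If $\|v\|_2=1$, then $J(rv)\ge r(10b-3b-4b)-1>0$. Apply (7). $\square$

The range $\varepsilon<1/2$ cannot be extended, because an equal mixture of two regression models does not identify the clean one.

### 4.5 Unknown Design Law

**Theorem 4.8.** *Suppose Assumptions 1–2 and (9) hold, and $\varepsilon+s\log^{5/2}(np)/\sqrt n\le c$. A polynomial-time variant of Algorithm 1 that uses no reference sample satisfies, with probability at least $0.9$,*
$$\|\hat\theta-\theta^\star\|_2\le C\tau\big(\sqrt{s\log p/m}+\sqrt\varepsilon\big).$$

*Proof.* Take $\Gamma(u)=u^2$, $a=0$ and $S_A=x^\top Ax$. Replace $\mathcal A$ by the usual semidefinite relaxation
$$\Big\{A\succeq0:\ \operatorname{tr}A\le1,\ \sum_{j,l}|A_{jl}|\le16s\Big\},$$
and let $b$ be a large constant. The potential $\mu w_B$ lies in $[0,1]$ and satisfies (6). The step sizes therefore sum to at most $2/b$.

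With probability $0.99$, Bernstein's inequality bounds all entries of $\mu_G[xx^\top]-(1-\varepsilon)P[xx^\top]$ by $C\sqrt{\log p/n}$. Then $\mu_GS_A\le2K^2$ for every feasible $A$. When the clean points lie in the box, it follows that $\mu_G(1-w)\le\mu_GS_B\le4K^2/b$.

The part of Lemma 4.1 concerning $\mu_G$ needs no reference. At $B=0$ it gives $\mu_G|z|\ge c_0/4$ for unit $v\in\mathcal V$. Hence
$$\mu_G[w|z|]\ge c_0/4-\sqrt{8K^4/b}\ge c_0/8.$$
The stopping rule gives $\mu[wz^2]\le b$ on $\mathcal V$. So $\mu_O[w|z|]\le\sqrt{100\varepsilon b}$ when $|O|\le100\varepsilon n$. These are the only bounds used to finish Steps 3 and 4 of Theorem 4.4. $\square$

### 4.6 Computational Lower Bounds

We use the low-degree method (Kunisky, Wein and Bandeira, 2019), and we match moments conditionally on the response, as in Diakonikolas, Kong and Stewart (2019).

Let $p\ge s^2$ and fix $s$ disjoint blocks of $s$ coordinates. Let $v$ have one entry $s^{-1/2}$ at an independent uniform position in each block, and zeros elsewhere. Let $(u,y)$ be a random pair whose law has a component of weight $1-\varepsilon$ on which $u=y\sim N(0,1)$. For $\varrho\in(0,1)$, consider two hypotheses:

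- $H_1$: given $v$, the rows are i.i.d., with $x\mid u,y\sim N(\varrho uv,\ I-\varrho^2vv^\top)$.
- $H_0$: the rows are i.i.d., $y$ has the same law, and $x\sim N(0,I)$ is independent of $y$.

Under $H_1$, the rows are an $\varepsilon$-contamination of the model with design $N(0,I)$, coefficient $\theta^\star=\varrho v$ and independent $N(0,1-\varrho^2)$ noise. Define
$$\mathrm{Adv}_D=\sup_f\frac{|\mathbb E_1f-\mathbb E_0f|}{\sqrt{\operatorname{Var}_0f}}.$$
Here $f$ ranges over polynomials of degree at most $D$ in the covariates, with coefficients that are square-integrable functions of the observed responses.

**Theorem 4.9 (Low-degree bounds).**

*(a) Suppose $n$ complete rows are observed, $0<\omega\le1/4$, and*
$$\varrho^2\le\frac\omega D\min\Big(\frac{\varepsilon s}{\sqrt n},\ \varepsilon^2s\Big).$$
*There is a pair $(u,y)$ with $y\sim N(0,1)$ for which $\mathrm{Adv}_D^2\le e^{32\omega^2}-1$.*

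*(b) For every $k\ge2$ there are $\varepsilon<1/2$ and a pair $(u,y)$ with the following property. If $m$ complete rows and $n$ further unlabeled rows are observed, then for all $\varrho\in(0,1)$ and $D\le s/2$,*
$$\mathrm{Adv}_D^2\le\exp\big(4m(D/s)^2+4n(D/s)^k\big)-1.$$

*Proof.* Let $h_j$ be the orthonormal Hermite polynomials. Given $v$ and $y$, the degree-$j$ component of the likelihood ratio of one row is $\varrho^j\,\mathbb E[h_j(u)\mid y]\,h_j(v^\top x)$. Put $\beta_{ij}=\varrho^{2j}\mathbb E\big[(\mathbb E[h_j(u)\mid y])^2\big]$ if row $i$ is complete, and $\beta_{ij}=\varrho^{2j}(\mathbb Eh_j(u))^2$ otherwise. With $v'$ an independent copy of $v$, orthogonality gives
$$\mathrm{Adv}_D^2=\sum_{1\le\sum_ij_i\le D}\mathbb E\langle v,v'\rangle^{\sum_ij_i}\prod_i\beta_{ij_i}.$$
The variable $s\langle v,v'\rangle$ is $\mathrm{Bin}(s,1/s)$. Its $l$-th moment is at most the $l$-th Bell number, and so at most $D^l$ for $l\le D$. Therefore
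$$\mathrm{Adv}_D^2\le\exp\Big(\sum_i\sum_{j\ge1}\beta_{ij}(D/s)^j\Big)-1.\tag{10}$$

(a) On the contaminating component, let $y\sim N(0,1)$ and $u=-\Lambda y$, where $\Lambda=(1-\varepsilon)/\varepsilon$. Then $\mathbb E[u\mid y]=0$, so $\beta_{i1}=0$. The Hermite multiplication formula gives
$$\mathbb Eh_j(\Lambda y)^2=\sum_l\binom j{2l}\binom{2l}l4^{-l}\Lambda^{2j-4l}(\Lambda^2-1)^{2l}\le(2\Lambda^2)^j.$$
By the triangle inequality in $L^2$, $\beta_{ij}\le4\varepsilon^2(2\varrho^2/\varepsilon^2)^j$. Since $2\varrho^2D/(\varepsilon^2s)\le1/2$, the exponent in (10) is at most $32n\varrho^4D^2/(\varepsilon^2s^2)\le32\omega^2$.

(b) Let $\phi$ be the standard normal density. Take the component of $|u|$ in $L^2([-1,1],\phi)$ that is orthogonal to all polynomials of degree below $k$. Extend it by zero and scale it to supremum norm one. The resulting function $f_k$ is even, and the density $(1+f_k)\phi$ has Gaussian moments below order $k$. Its first absolute moment $M_1$ exceeds $\sqrt{2/\pi}$.

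Choose $\varepsilon<1/2$ with $\varepsilon M_1=(1-\varepsilon)\sqrt{2/\pi}$. On the contaminating component, draw $u$ from $(1+f_k)\phi$ and set $y=-\operatorname{sign}(u)V$, where $V>0$ is independent with density $te^{-t^2/2}$. For $t>0$,
$$\mathbb E[u;\ y\in dt]=\Big((1-\varepsilon)t\phi(t)-\tfrac12\varepsilon M_1te^{-t^2/2}\Big)dt=0,$$
and the case $t<0$ is symmetric. Thus $\beta_{i1}=0$ for complete rows, and $\beta_{ij}=0$ for $1\le j<k$ for unlabeled rows. The density of $u$ is at most $2\phi$, so every $\beta_{ij}\le2$. Substituting into (10) finishes the proof. $\square$

**Remark 4.10 (Sharpness and separation).** In part (a), both hypotheses are regression models that satisfy Assumption 2 with $\tau=4$. An estimator with error below $\varrho/2$ would distinguish them. For $\varepsilon\ge n^{-1/2}$ and polylogarithmic $D$, the bound on $\varrho$ matches the third term of Theorem 4.4, with $\delta=0$, up to logarithms. For smaller $\varepsilon$, that term is dominated by the first up to logarithms.

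A fit that sees only a uniform subsample is subject to part (a) with $n=m$. At $m=s\log p/\varepsilon^2$, its low-degree threshold is of order $\min\{1,\ \varepsilon(s/\log p)^{1/4}/\sqrt D\}$, while Algorithm 1 with a large pool attains $O(\varepsilon)$.

The gain comes from inspecting the pool's covariates. Our sampling probabilities are $O(1/n)$, so line 4 can be carried out by rejection from $O(m)$ uniformly labeled rows. Part (b) applies to that observation scheme. When $\varrho$ is close to one, an estimate with error $O(\tau)$ separates the hypotheses through its residuals on fresh rows. Part (b) thus indicates that, for such schemes with $m\ll s^2$, the exponent $k$ in Theorem 4.7 must diverge as $\varepsilon\to1/2$.

## 5 Conclusion

Given the design law and a pool of $\tilde O(s^2/\varepsilon^2)$ rows, a covariate-adaptive subsample lets the ordinary Huber–Lasso attain the rate $\sqrt{s\log p/m}+\varepsilon$ for small $\varepsilon$. This holds with arbitrary leverage points and finite-variance noise. For anti-concentrated designs, a larger polynomial pool extends the method to every fixed $\varepsilon<1/2$. The number of responses governs the statistical error, and the size of the pool governs the error associated with efficient computation.

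**Future directions.** First, the weight computation is polynomial but expensive, and a fast version is needed before the method can save time as well as responses. Second, the exact growth of the pool exponent as $\varepsilon\to1/2$ is not determined here. Third, Lemmas 4.1 and 4.3 use independence between rows, so mixing pools need a different argument.
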